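# Tractable distortion risk measures for quasiconvex blackbox optimization under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the decision variables of a design are perturbed by noise, a risk measure must be chosen. This paper determines which choices leave the problem globally solvable with few function evaluations. The blackbox is bounded and quasiconvex, with level sets of measure zero. The noise is Gaussian, the feasible set is compact and convex, and the risk measure has a Lipschitz distortion function $H$. We prove that an $\varepsilon$-optimal design can be found with a number of evaluations polynomial in the dimension, the diameter and $1/\varepsilon$ if and only if $H\circ\Phi$ is piecewise concave with finitely many pieces, where $\Phi$ is the normal distribution function. For the Conditional Value-at-Risk ($\mathrm{CVaR}_\alpha$), this holds exactly when $\alpha\le 1/2$. More precisely, when the dimension and the diameter exceed fixed polynomials in $1/(\alpha\varepsilon)$, the worst-case cost is $\exp\big(\Theta((\alpha-1/2)_+^{3/2}/\sqrt\varepsilon)\big)$ up to polynomial factors. Both results follow from upper and lower bounds that hold for every Lipschitz $H$.

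**Keywords:** Risk-averse optimization, Conditional Value-at-Risk, stochastic approximation, derivative-free optimization, quasiconvexity, oracle complexity

## 1 Introduction

A design $x$ is rarely implemented exactly. Its realized cost is $f(x+\xi)$ for a random perturbation $\xi$, and a risk measure turns this cost into an objective. Audet, Bigeon, Couderc and Kokkolaras [2] use $\mathrm{CVaR}_\alpha$, the mean of the worst fraction $\alpha$ of the outcomes. It moves from the expectation at $\alpha=1$ to the worst case as $\alpha\to0$. Their ROSA algorithm uses the noise itself to estimate gradients of a possibly discontinuous blackbox, and their analysis concerns stationary points. They note that a small $\alpha$ makes the risk expensive to estimate.

This leads to a question: how does the choice of risk measure affect the cost of *global* minimization? The question requires a class of functions with some global structure. We take quasiconvex functions, which have a single valley but need not be continuous.

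For convex $f$, the function $\mathrm{CVaR}_\alpha(f(x+\xi))$ is convex for every $\alpha$ [13], and Cardoso and Xu [5] give derivative-free methods with polynomial guarantees. For smooth nonconvex losses, the analysis of Soma and Yoshida [14] rests on stationarity. Stochastic quasiconvex methods [7] need a quasiconvexity property of the averaged objective, which may fail here. For quasiconvex $f$, Prékopa's theorem [12] shows that each quantile of $f(x+\xi)$ is quasiconvex in $x$, but this does not extend to averages of quantiles. The level $1/2$ is classical for the convexity of Gaussian chance constraints [8], and its role here comes from Ehrhard's inequality [6]. We know of no earlier classification of risk measures by the cost of this problem.

There are three contributions, for bounded quasiconvex functions with null level sets, Gaussian noise and Lipschitz distortions. First, the cost is bounded above and below in terms of one index of the distortion function. The lower bound needs polynomially large dimension and diameter. Second, the risk measures with polynomial cost are classified. Among the coherent ones, $\mathrm{CVaR}_{1/2}$ is the least conservative. Third, the exponent of the cost of $\mathrm{CVaR}_\alpha$ is found up to absolute constants, uniformly in $\alpha$.

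Section 2 states the problem and defines the index. Section 3 gives the algorithm and the upper bound, and Section 4 gives the lower bound. Section 5 derives the classification and the result for $\mathrm{CVaR}_\alpha$. Section 6 discusses the limits of the results.

## 2 The theoretical properties of the risk-averse problem

This section describes the model and the concavity on which the analysis relies.

### 2.1 The formulation with distortion risk measures

Lengths are measured in units of the standard deviation of the noise, so $\xi$ has the standard Gaussian law $\gamma$ on $\mathbb R^n$. The univariate normal density and distribution function are $\phi$ and $\Phi$.

**Assumption 1.** The function $f:\mathbb R^n\to[0,1]$ is measurable and satisfies the following.

a. Every set $\{f\le t\}$ is convex.

b. Every set $\{f=t\}$ has Lebesgue measure zero.

**Assumption 2.** The distortion function $H:[0,1]\to[0,1]$ is nondecreasing and $\Lambda$-Lipschitz, with $H(0)=0$ and $H(1)=1$. In particular, $\Lambda\ge1$.

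Assumption 1.b says that $f(x+\xi)$ has a continuous distribution function, as in Assumption 5 of [2]. Write

$$u_t(x)=\mathbb P(f(x+\xi)\le t),\qquad U(x)=\int_0^1H(u_t(x))\,dt .$$

For a nonempty compact convex set $\mathcal X$, the problem is

$$\min_{x\in\mathcal X}\ \mathcal R(x),\qquad \mathcal R(x):=1-U(x). \tag{1}$$

The risk $\mathcal R$ is the average of the quantiles of $f(x+\xi)$ with weight $dH$. It is coherent exactly when $H$ is convex [1]. The choice $H(u)=(u-1+\alpha)_+/\alpha$ gives $\mathrm{CVaR}_\alpha$, with $\Lambda=1/\alpha$.

Throughout, $0<\varepsilon\le1/2$, $D\ge1$, and $C$ denotes absolute constants. An algorithm knows $H$ and $\mathcal X$, may be randomized, and evaluates $f$ exactly at adaptively chosen points of $\mathbb R^n$. It *succeeds* if, for every $f$ satisfying Assumption 1, it returns with probability at least $2/3$ a point of $\mathcal X$ whose risk is within $\varepsilon$ of the minimum.

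Let $N(\varepsilon,n,D)$ be the least number of evaluations that allows success for every $\mathcal X\subset\mathbb R^n$ of diameter at most $D$. The risk measure is *tractable* if $N$ is bounded by a polynomial in $n$, $D$ and $1/\varepsilon$.

### 2.2 The structural properties

Ehrhard's inequality [6] states that, for convex sets $A,A'$ of measure in $(0,1)$ and $\lambda\in[0,1]$,

$$\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)A')\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(A')).$$

**Proposition 1.** *Under Assumption 1, $u_t(x)$ is continuous in $t$ and smooth in $x$, with*

$$\nabla u_t(x)=\mathbb E\big[\xi\,\mathbf 1\{f(x+\xi)\le t\}\big].$$

*If $0<u_t<1$ at one point, then $z_t:=\Phi^{-1}\circ u_t$ and $\ln u_t$ are finite and concave on $\mathbb R^n$.*

*Proof.* Continuity follows from Assumption 1.b, and the gradient formula from differentiating the Gaussian density. Translates of $\gamma$ have the same null sets, which gives finiteness. Ehrhard's inequality for two translates of $\{f\le t\}$ gives the concavity of $z_t$. Finally, $\ln\Phi$ is concave and increasing. □

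This concavity does not make a local search sufficient, even for small $\alpha$.

**Proposition 2.** *For every $\alpha\in(0,1)$, there is a continuous $f$ on $\mathbb R$ satisfying Assumption 1 for which $x\mapsto\mathrm{CVaR}_\alpha(f(x+\xi))$ has a local minimizer that is not global.*

*Proof.* Choose $A=[-c,c]$ with $\gamma(A)>1-\alpha$, and $b>0$ with $\gamma(A-x)\le1-\alpha$ for $x\ge b$. Let $A'=[-c,c+4b]$ and $f_0=1-(1-w)\mathbf 1_A-w\mathbf 1_{A'}$. For this function,

$$U(x)=(1-w)H(\gamma(A-x))+wH(\gamma(A'-x)).$$

On $[b,3b]$ the first term vanishes, so $U(2b)>\max(U(b),U(3b))$. For small $w>0$, we also have $\max_{[b,3b]}U\le w<U(0)$.

Now $f_0$ is an almost everywhere limit of continuous $[0,1]$-valued functions $f$ that strictly decrease on $(-\infty,0]$ and strictly increase on $[0,\infty)$. Replacing $f_0$ by $f$ changes $U(x)$ by at most $\Lambda\,\mathbb E|f-f_0|(x+\xi)$, which tends to zero uniformly on compact sets. The strict inequalities therefore persist. □

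By Proposition 1, the natural form of the objective is

$$U(x)=\int_0^1\psi(z_t(x))\,dt,\qquad \psi:=H\circ\Phi,$$

with $\psi(-\infty)=0$ and $\psi(+\infty)=1$. The function $\psi$ is nondecreasing and $\Lambda$-Lipschitz. For a compact interval $I=[a,b]$, let $\hat\psi_I$ be the least concave majorant of $\psi$ on $I$. The *defect* of $I$ is

$$d(I)=\max_I(\hat\psi_I-\psi)\le\psi(b)-\psi(a).$$

It is the largest height of a chord above the graph of $\psi$ within $I$, so it is continuous in $(a,b)$. Intervals are *nonoverlapping* if their interiors are disjoint. The index used in this paper is

$$\Gamma(\varepsilon)=\sup\prod_j\frac{d(I_j)}{\varepsilon}, \tag{2}$$

where the supremum is over finite families of nonoverlapping compact intervals, including the empty family. The function $\Gamma$ is nonincreasing. Since $\sum_jd(I_j)\le1$, it satisfies $1\le\Gamma(\varepsilon)\le e^{1/\varepsilon}$.

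## 3 Stochastic approximation for global risk minimization

The algorithm guesses, for each $t$, an interval that contains $z_t$ at an optimal design. It replaces $\psi$ by its concave majorant on that interval and runs a stochastic approximation scheme. Enumerating convex subproblems is a classical device; see for instance [15]. In this section,

$$\mu=\varepsilon/8,\qquad \omega=\mu/\Lambda,\qquad \eta=\omega^3/16,\qquad r=\Phi^{-1}(1-\omega).$$

### 3.1 The family of plans

A *plan* is a step map $t\mapsto I_t$ from $[0,1]$ to compact subintervals of $[-r,r]$. The next lemma adapts the dyadic subdivision method of Birman and Solomyak [3].

**Lemma 1.** *There is a family of at most $2^9\Gamma(\varepsilon/16)^9$ plans, depending only on $H$, $\Lambda$ and $\varepsilon$, with the following property. For every nondecreasing $y:[0,1]\to[-r,r]$, some plan satisfies $y(t)\in I_t$ for all $t$ and $\int_0^1d(I_t)\,dt\le3\mu$.*

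*Proof.* Let $m=\lfloor\log_2\Gamma(\mu/2)\rfloor+1$. By (2), if nonoverlapping intervals have defects at least $2^{j_i}\mu$, with integers $j_i\ge0$, then

$$\sum_i(j_i+1)\le m-1. \tag{3}$$

Cut $[-r,r]$ from left to right into pieces of defect exactly $\mu$, except for a last piece of defect at most $\mu$. By (3), there are at most $m$ pieces. Label each $t$ by the first piece that contains $y(t)$. For a cell $\Delta=[t,t']$, let $I(\Delta)$ be the union of the pieces from the label of $t$ to that of $t'$.

Divide $[0,1]$ into $m$ equal cells of generation $0$. Bisect a cell of generation $j$ whenever $d(I(\Delta))>2^j\mu$. The process stops because $d\le1$.

Consider the bisected cells neither of whose halves is bisected, ordered from left to right. Each has different labels at its two ends, since a single piece has defect at most $\mu$. Hence the intervals $I(\Delta)$ of the odd-numbered cells are nonoverlapping, and so are those of the even-numbered cells. By (3), their generations satisfy $\sum(j_i+1)\le2m$. Every bisected cell is one of these cells or an ancestor of one. There are thus at most $2m$ bisections and at most $3m$ final cells.

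Set $I_t=I(\Delta)$ on each final cell $\Delta$. Then $y(t)\in I_t$. A final cell of generation $j$ has length $2^{-j}/m$, so it contributes at most $\mu/m$ to the integral.

It remains to count the plans obtained as $y$ varies. The subdivision is specified by at most $5m$ successive binary decisions. The labels of its at most $3m+1$ endpoints form a nondecreasing sequence in $\{1,\dots,m\}$, for which there are at most $2^{4m}$ choices. This gives at most $2^{9m}$ plans. □

For $I=[a,b]$, let $\chi_I$ extend $\hat\psi_I$ continuously, with slope $\Lambda$ to the left of $a$ and slope $0$ to the right of $b$. It is concave, nondecreasing and $\Lambda$-Lipschitz, and

$$\chi_I\ge\psi\ \text{ on } I,\qquad \chi_I\le\psi+d(I)\ \text{ on }(-\infty,+\infty]. \tag{4}$$

Its right derivative is denoted by $\chi_I'$.

### 3.2 The algorithm

Let $J=\lceil1/\mu\rceil$. Let $\mathcal P$ be the set of pairs formed by a plan from Lemma 1 and a threshold $\tau\in\{1/J,2/J,\dots,1\}$. Set

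$$G=\frac{2\Lambda\sqrt n}{\omega},\qquad T=\Big\lceil6\Big(\frac{5DG}{\omega}\Big)^2\Big\rceil,\qquad B=\Big\lceil\frac{\ln(12|\mathcal P|T)}{2\eta^2}\Big\rceil .$$

**Algorithm 1.** For each pair in $\mathcal P$, choose $x^0\in\mathcal X$ and repeat the following for $k=0,\dots,T-1$.

1. Draw $B$ independent values of $f(x^k+\xi)$. Let $t\mapsto\hat u_t$ be their empirical distribution function, and let $\hat z_t=\Phi^{-1}(\hat u_t)$. Record the score $\int_0^1H(\hat u_t)\,dt$.

2. If $\hat u_\tau<\omega/2$, set $\hat t=\min\{t:\hat u_t\ge\omega/2\}$ and $h(v)=\mathbf 1\{v\le\hat t\}$. Otherwise, set
$$h(v)=\int_\tau^1w_t\mathbf 1\{v\le t\}\,dt,\qquad w_t=\begin{cases}\chi_{I_t}'(\hat z_t)/\phi(\hat z_t)&\text{if }\hat z_t<r,\\0&\text{otherwise.}\end{cases}$$

3. Draw a new $\xi$. With $\Pi_{\mathcal X}$ the projection on $\mathcal X$, set
$$g^k=\frac{h(f(x^k+\xi))-h(f(x^k-\xi))}{2}\,\xi,\qquad x^{k+1}=\Pi_{\mathcal X}\Big(x^k+\frac{\omega}{5G^2}\,g^k\Big).$$

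Return the iterate with the largest score over all runs.

Step 3 is the two-evaluation update of ROSA [2], applied to $h\circ f$. The switch in Step 2 follows Polyak's treatment of constraints [11].

The function $\phi\circ\Phi^{-1}$ is concave, so $\phi(\Phi^{-1}(u))\ge2\phi(0)\min(u,1-u)$. Consequently,

$$0\le w_t\le3\Lambda/\omega,\qquad 0\le h\le3\Lambda/\omega,\qquad \mathbb E_\xi\|g^k\|^2\le G^2. \tag{5}$$

### 3.3 Analysis

Let $x^*$ solve Problem (1). An iteration is *accurate* if $\sup_t|\hat u_t-u_t(x^k)|\le\eta$. Lemma 2 shows that one run drifts toward $x^*$ until it is nearly optimal. Theorem 1 bounds the time this takes.

**Lemma 2.** *For some pair in $\mathcal P$, every accurate iteration with $U(x^k)<U(x^*)-7\mu$ satisfies $\langle\mathbb E_\xi g^k,x^*-x^k\rangle\ge\omega/5$.*

*Proof.* Let $y(t)$ be $z_t(x^*)$ clipped to $[-r,r]$, and take the plan given by Lemma 1. Let $\tau$ be the smallest grid point with $u_\tau(x^*)\ge\omega$. For $t\le\tau-1/J$, we have $H(u_t(x^*))\le\mu$. For $t\ge\tau$, we have $y(t)\le z_t(x^*)$ and $H(u_t(x^*))\le\psi(y(t))+\mu$. Therefore

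$$\int_\tau^1\psi(y(t))\,dt\ge U(x^*)-2\mu. \tag{6}$$

Write $x=x^k$. Suppose first that $\hat u_\tau<\omega/2$. Then $\hat t>\tau$, so $u_{\hat t}(x^*)\ge\omega$. Accuracy and continuity in $t$ give $|u_{\hat t}(x)-\omega/2|\le\eta$, so $u:=u_{\hat t}(x)$ lies in $[\omega/4,3\omega/4]$. By Proposition 1, $\mathbb E_\xi g^k=\nabla u_{\hat t}(x)$, and log-concavity gives

$$\langle\nabla u_{\hat t}(x),x^*-x\rangle\ge u\ln(\omega/u)\ge\omega/5 .$$

Suppose now that $\hat u_\tau\ge\omega/2$, so that $\mathbb E_\xi g^k=\int_\tau^1w_t\nabla u_t(x)\,dt$. Fix $t\ge\tau$ and write $y=y(t)$ and $\chi=\chi_{I_t}$. We claim that

$$w_t\langle\nabla u_t(x),x^*-x\rangle\ge\chi(y)-\chi(\hat z_t)-15\Lambda\eta/\omega^2. \tag{7}$$

If $\hat z_t\ge r$, the left side is zero and $\chi(y)\le\chi(\hat z_t)$, so (7) holds.

Otherwise, both $u_t(x)$ and $\hat u_t$ lie in $[\omega/4,1-\omega/4]$. On this interval, define $A(u)=\phi(z)(y-z)$ with $z=\Phi^{-1}(u)$. The concavity of $z_t$ gives $\langle\nabla u_t(x),x^*-x\rangle\ge A(u_t(x))$. Chebyshev's inequality gives $z^2,y^2\le2/\omega$, hence

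$$|A'(u)|=|z(z-y)-1|\le5/\omega .$$

By (5), replacing $u_t(x)$ by $\hat u_t$ changes $w_tA$ by at most $15\Lambda\eta/\omega^2$. Finally,

$$w_tA(\hat u_t)=\chi'(\hat z_t)(y-\hat z_t)\ge\chi(y)-\chi(\hat z_t),$$

which proves (7).

By (4), $\chi(y)\ge\psi(y)$ and $\chi(\hat z_t)\le H(u_t(x))+\Lambda\eta+d(I_t)$. Moreover, $16\Lambda\eta/\omega^2=\mu$. Integrating (7) and using (6) and Lemma 1 yields

$$\langle\mathbb E_\xi g^k,x^*-x\rangle\ge U(x^*)-U(x)-6\mu\ge\mu\ge\omega/5 .\qquad\square$$

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 succeeds, and*

$$N(\varepsilon,n,D)\le\Gamma(\varepsilon/16)^{10}\,(\Lambda/\varepsilon)^C\,nD^2\ln(2nD).$$

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality [10], an iteration is inaccurate with probability at most $2e^{-2B\eta^2}$. Hence all iterations of all runs are accurate with probability at least $5/6$.

Consider the run given by Lemma 2. Let $E_k$ be the event that its iterations $j=0,\dots,k$ are all accurate and satisfy $U(x^j)<U(x^*)-7\mu$. Let $E_{-1}$ be the sure event. The event $E_k$ is determined before Step 3 of iteration $k$, and $E_k\subset E_{k-1}$. Lemma 2, (5) and the nonexpansiveness of the projection give

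$$\mathbb E\big[\|x^{k+1}-x^*\|^2\mathbf 1_{E_k}\big]\le\mathbb E\big[\|x^k-x^*\|^2\mathbf 1_{E_{k-1}}\big]-\Big(\frac{\omega}{5G}\Big)^2\mathbb P(E_k).$$

Summing over $k$ shows that $T(\omega/(5G))^2\,\mathbb P(E_{T-1})\le D^2$. Thus $\mathbb P(E_{T-1})\le1/6$.

With probability at least $2/3$, all iterations are therefore accurate and some iterate has $U\ge U(x^*)-7\mu$. Each score is then within $\Lambda\eta\le\mu/2$ of $U$, so the output is within $8\mu=\varepsilon$ of the optimum. The algorithm uses $|\mathcal P|T(B+2)$ evaluations, and $|\mathcal P|\le2^9J\,\Gamma(\varepsilon/16)^9$. The tenth power absorbs the term $\ln\Gamma$ in $B$. □

## 4 Lower bound analysis

This section shows that the dependence on $\Gamma$ cannot be avoided. Let $R=\Lambda/\varepsilon$, and suppose that

$$n\ge\varepsilon^{-2},\qquad D\ge(\Lambda/\varepsilon)^5. \tag{8}$$

An interval $[a,b]$ is a *pocket* if its gap function

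$$g(s)=(1-s)\psi(a)+s\psi(b)-\psi((1-s)a+sb)$$

is nonnegative on $[0,1]$. Its *depth* is the minimum of $g$ on $[1/3,2/3]$. The argument has three steps.

- Lemma 3 uses pockets to hide a good point in a convex set.
- Proposition 3 encodes this set in a quasiconvex blackbox.
- Lemma 4 finds a deep pocket in every interval of large defect.

Hiding an extra vertex is an idea from lower bounds for radii of convex bodies [4]. The set $K_0$ below is a zonoid trimmed region in the sense of [9].

### 4.1 The hard instances

Fix $m\ge1$ nonoverlapping pockets $[a_j,b_j]\subset[-R,R]$, ordered from left to right, with gap functions $g_j$ and depths $p_j\ge120\varepsilon$. Set

$$q=\lceil1/\varepsilon\rceil,\qquad M=mq,\qquad \beta=q\prod_{j=1}^m\Big(\frac{120\varepsilon}{p_j}\Big)^{1/3},\qquad V(y)=\frac1M\sum_{i=1}^M\psi(y_i).$$

Since $\sum_j p_j\le1$, we have $M\le1/(60\varepsilon^2)$.

**Lemma 3.** *Suppose that $\beta\le1$. There are a finite set $\mathcal V$ and a compact convex set $K_0$, both nonempty and consisting of nondecreasing vectors of $[-R,R]^M$, such that the following hold with $K_v=\mathrm{conv}(K_0\cup\{v\})$.*

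a. *$V(y)\le V(v)-13\varepsilon$ for all $y\in K_0$ and $v\in\mathcal V$.*

b. *For each $y\in\mathbb R^M$, $\mathrm{dist}(y,K_v)=\mathrm{dist}(y,K_0)$ for all but at most a fraction $\beta$ of the vectors $v\in\mathcal V$.*

*Proof.* Group the coordinates into $m$ blocks of length $q$. For $\sigma\in\{1,\dots,q\}^m$, let the $i$th coordinate of block $j$ of $v(\sigma)$ be $a_j$ if $i<\sigma_j$, and $b_j$ otherwise. By the pigeonhole principle, there is a set $\mathcal V$ of at least $q^{m-1}$ of these vectors on which $V$ varies by at most $\varepsilon$. Let $K_0$ be the set of means of the probability laws on $\mathcal V$ whose atoms have mass at most $1/(\beta|\mathcal V|)$.

To prove a, write $y=\mathbb E\,v(\sigma)$ for such a law. The law of $\sigma$ is at most $q/\beta$ times the uniform law on $\{1,\dots,q\}^m$. Let $F_j(i)=\mathbb P(\sigma_j\le i)$. Let $S_j$ be the set of integers from the first $i$ with $F_j(i)\ge1/3$ to the first $i$ with $F_j(i)>2/3$, and let $\lambda_j=|S_j|/q$.

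Then $\mathbb P(\sigma_j\in S_j)\ge1/3$, and $F_j\in[1/3,2/3]$ at every point of $S_j$ but the last. Hence

$$\mathbb E\,V(v(\sigma))-V(y)=\frac1M\sum_{j,i}g_j(F_j(i))\ge\frac1m\sum_jp_j\lambda_j-\varepsilon. \tag{9}$$

The variable $Z=\prod_j\frac12\big(1+\lambda_j^{-1}\mathbf 1\{\sigma_j\in S_j\}\big)$ has mean $1$ under the uniform law. Under the law of $\sigma$, Jensen's inequality therefore gives

$$\frac q\beta\ge\mathbb EZ\ge\exp(\mathbb E\ln Z)\ge\prod_j(8\lambda_j)^{-1/3}.$$

By the definition of $\beta$, this says that $\prod_jp_j\lambda_j\ge(15\varepsilon)^m$. By the arithmetic–geometric mean inequality, the right side of (9) is at least $14\varepsilon$. Since $V$ varies by at most $\varepsilon$ on $\mathcal V$, part a follows.

To prove b, let $\bar y$ be the projection of $y$ on $K_0$. The vectors $v$ with $\langle y-\bar y,v-\bar y\rangle>0$ form a fraction less than $\beta$ of $\mathcal V$. Otherwise their barycenter would belong to $K_0$ and violate the projection inequality. For every other $v$, the point $\bar y$ is also the projection of $y$ on $K_v$. □

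**Proposition 3.** *Under Assumption 2 and (8), nonoverlapping pockets in $[-R,R]$ of depths $p_j\ge120\varepsilon$ give*

$$N(\varepsilon,n,D)+1\ge\frac\varepsilon3\prod_j\Big(\frac{p_j}{120\varepsilon}\Big)^{1/3}.$$

*This holds even if $f$ is known to be continuous and $\mathcal X$ is a box.*

*Proof.* The empty family gives a trivial bound. Otherwise, since $q\le2/\varepsilon$, it suffices to prove $(N+1)\beta\ge2/3$. We may assume $\beta\le1$. Let $\theta=\varepsilon/\Lambda$ and $L=R^3$.

Write points of $\mathbb R^{M+1}$ as $x=(Ly,s)$, and let $\mathcal X=[-LR,LR]^M\times[0,1]$. Its dimension is at most $n$ and its diameter is at most $R^5$. Any remaining coordinates are fixed at zero in $\mathcal X$ and ignored by $f$.

*Construction.* For $y\in\mathbb R^M$, let $t\mapsto P_t(y)$ interpolate linearly the values $\min_{i'\ge i}y_{i'}$ at $t=i/M$, $1\le i\le M$, and be constant on $[0,1/M]$. Set

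$$\ell_t(y)=P_t(y)+\theta\,\Phi^{-1}(t),\qquad \bar V(y)=\int_0^1\psi(\ell_t(y))\,dt .$$

In $y$, the function $\ell_t(y)$ is concave and $1$-Lipschitz, so $\bar V$ is $\Lambda$-Lipschitz. In $t$, it is an increasing homeomorphism from $(0,1)$ to $\mathbb R$. For nondecreasing $y$, a Riemann sum comparison gives

$$|\bar V(y)-V(y)|\le1/M+\Lambda\theta\le2\varepsilon. \tag{10}$$

Let $Q(y,s)$ be the solution $t$ of $\ell_t(y)=s$. It is continuous. It is also quasiconvex, because $\{Q\le t\}=\{s\le\ell_t(y)\}$. For $K=K_0$ or $K=K_v$, define

$$f_K(Ly,s)=\max\{Q(y,s),\,W(\mathrm{dist}(y,K))\},\qquad W(\rho)=\frac{(\rho-\theta)_+}{(\rho-\theta)_++\theta^2}.$$

This function is continuous and quasiconvex, with values in $(0,1)$. Each level set lies in the union of a graph and the boundary of a convex set. Thus Assumption 1 holds.

*Values of the risk.* By Markov's inequality, the noise moves $y$ by more than $\theta$ with probability at most $M/(L\theta)^2\le\theta$. Also, $W=0$ on $[0,\theta]$ and $W\ge1-\theta$ on $[2\theta,\infty)$. For $f_K$ and $x=(Ly,s)\in\mathcal X$, three estimates follow.

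- In all cases, $u_t(x)\le\Phi(\ell_t(y)+\theta)+\theta$, so $U(x)\le\bar V(y)+2\varepsilon$.
- If $y\in K$ and $s=0$, then $u_t(x)\ge\Phi(\ell_t(y)-\theta)-\theta$, so $U(x)\ge\bar V(y)-2\varepsilon$.
- If $\mathrm{dist}(y,K)>3\theta$, then $u_t(x)\le\theta$ for $t<1-\theta$, so $U(x)\le2\varepsilon$.

Take $K=K_v$. The second estimate and (10) give $U(Lv,0)\ge V(v)-4\varepsilon$.

Suppose that $\mathrm{dist}(y,K_v)=\mathrm{dist}(y,K_0)$. If this distance is at most $3\theta$, use the first estimate, the Lipschitz bound on $\bar V$ and (10). Otherwise, use the third estimate. In both cases, Lemma 3.a gives

$$U(x)\le\max_{K_0}V+7\varepsilon\le V(v)-6\varepsilon .$$

Such a point $x$ is not $\varepsilon$-optimal for $f_{K_v}$.

*Counting evaluations.* Fix the random choices of an algorithm that uses at most $N$ evaluations, and run it on $f_{K_0}$. Its queries and its output form at most $N+1$ points. By Lemma 3.b, the two distances agree at all these points, except for a fraction at most $(N+1)\beta$ of the vectors $v$. When they agree, the run on $f_{K_v}$ is identical and its output is not $\varepsilon$-optimal. Averaging over the random choices shows that success requires $(N+1)\beta\ge2/3$. □

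### 4.2 From defects to pockets

**Lemma 4.** *Let $\nu=\lceil\log_{3/2}(4R^2)\rceil$. Every compact interval $I\subset[-R,R]$ of defect $d\ge\varepsilon$ contains a pocket of depth at least $d/(2\nu)$.*

*Proof.* Suppose not. Let $z$ attain the defect of $I$. For a subinterval $I'\ni z$, write $e(I')=\hat\psi_{I'}(z)-\psi(z)$.

If $e(I')>0$, consider the component of $\{\hat\psi_{I'}>\psi\}$ that contains $z$. Its closure is a pocket, on which $\hat\psi_{I'}$ is the chord. Cut this pocket at a point of its middle third where the gap is less than $d/(2\nu)$, and keep a part $I''$ that contains $z$. The chord is lowered by less than $d/(2\nu)$. Hence

$$|I''|\le\tfrac23|I'|,\qquad e(I'')>e(I')-d/(2\nu).$$

After $\nu$ steps starting from $I$, we obtain an interval of length at most $1/(2R)$ with $e>d/2\ge\varepsilon/2$. The Lipschitz bound gives $e\le\Lambda/(2R)=\varepsilon/2$, a contradiction. □

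**Theorem 2.** *Under Assumption 2 and (8),*

$$N(\varepsilon,n,D)+1\ge\frac{\varepsilon^2}{3}\,\Gamma\big(C\varepsilon\ln(\Lambda/\varepsilon)\big)^{1/3}.$$

*Proof.* Let $\varepsilon'=240\nu\varepsilon\le C\varepsilon\ln(\Lambda/\varepsilon)$. In the definition of $\Gamma(\varepsilon')$, it suffices to consider families whose defects are all at least $\varepsilon'$. Since $\Lambda\Phi(-R)<\varepsilon$, no such interval lies in $(-\infty,-R]$ or in $[R,\infty)$. Thus all but at most two lie in $[-R,R]$, and discarding these two divides the product by at most $\varepsilon^{-2}$.

By Lemma 4, each remaining interval $I_j$ contains a pocket with $p_j/(120\varepsilon)\ge d(I_j)/\varepsilon'\ge1$. Apply Proposition 3 and take the supremum over families. □

## 5 Consequences for the choice of a risk measure

The bounds are now applied to general distortion functions and then to $\mathrm{CVaR}_\alpha$.

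### 5.1 The tractable risk measures

A *break point* is a real number with no neighborhood on which $\psi$ is concave. A locally concave function on an interval is concave. Hence $\psi$ has finitely many break points exactly when it is piecewise concave with finitely many pieces.

**Theorem 3.** *Under Assumptions 1 and 2, the risk measure is tractable if and only if $H\circ\Phi$ has finitely many break points. If it has $k$ of them, then*

$$N(\varepsilon,n,D)\le(16/\varepsilon)^{10k}(\Lambda/\varepsilon)^CnD^2\ln(2nD),$$

*and, under (8), $N(\varepsilon,n,D)+1\ge\varepsilon^{2-k/3+o(1)}$ as $\varepsilon\to0$ with $H$ fixed.*

*Proof.* An interval of positive defect has a break point in its interior. With $k$ break points, this gives $\Gamma(\varepsilon)\le\varepsilon^{-k}$, and Theorem 1 applies.

Conversely, any $k$ distinct break points have disjoint compact neighborhoods, each of positive defect. Hence $\Gamma(\varepsilon)\ge c\,\varepsilon^{-k}$ for some $c>0$ independent of $\varepsilon$, and Theorem 2 gives the lower bound. If there are infinitely many break points, this holds for every $k$. With $n=\lceil\varepsilon^{-2}\rceil$ and $D=(\Lambda/\varepsilon)^5$, the cost then exceeds every polynomial. □

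**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

a. *Every finite mixture of measures $\mathrm{CVaR}_{\alpha_i}$ with all $\alpha_i\le1/2$ is tractable.*

b. *Every tractable risk measure with convex $H$ is at least $\mathrm{CVaR}_{1/2}$.*

c. *No risk measure whose distortion is continuously differentiable on $(0,1)$ is tractable.*

*Proof.* In a, the break points are the numbers $\Phi^{-1}(1-\alpha_i)\ge0$, since $\Phi$ is concave on $[0,\infty)$.

In b, if $H(1/2)>0$, the right derivative $\psi'=H'(\Phi)\phi$ is strictly increasing on an interval to the left of $0$. There are then infinitely many break points. Hence $H(1/2)=0$, and convexity gives $H(u)\le(2u-1)_+$.

In c, finitely many break points would make the continuous function $\psi'$ nonincreasing on $\mathbb R$. A bounded concave function on $\mathbb R$ is constant, whereas $\psi$ is not. □

Risk aversion alone is therefore not enough. For every fixed $k$, the expected worst cost among $k$ independent implementations has $H(u)=u^k$ and is intractable.

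### 5.2 The threshold for Conditional Value-at-Risk

**Theorem 4.** *Consider $\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1]$, under Assumption 1. Let $\kappa=(\alpha-1/2)_+^{3/2}/\sqrt\varepsilon$. Then*

$$N(\varepsilon,n,D)\le e^{600\kappa}(\alpha\varepsilon)^{-C}nD^2\ln(2nD).$$

*If $n\ge\varepsilon^{-2}$ and $D\ge(\alpha\varepsilon)^{-5}$, then also*

$$N(\varepsilon,n,D)+1\ge\frac\varepsilon3\,2^{\lfloor\kappa/200\rfloor}.$$

*Proof.* Let $z_\alpha=\Phi^{-1}(1-\alpha)$. If $\alpha\le1/2$, then $z_\alpha$ is the only break point. The upper bound follows from Theorem 3, and the lower bound is trivial. Suppose now that $\delta:=\alpha-1/2>0$.

For the upper bound, take nonoverlapping intervals of positive defect. At most two contain $z_\alpha$ or $0$ in their interior. The others lie in $[z_\alpha,0]$. For $z$ in the interior of this range,

$$1-e^z\le\min(|z|,1)\le3\big(\tfrac12-\Phi(z)\big)\le3\delta .$$

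The elementary bound $s\phi(s)e^{2s}\le8\min(s,1)$ for $s\ge0$ then gives $0\le\psi''(z)=|z|\phi(z)/\alpha\le48\delta e^{2z}$.

On $[a,b]\subset[z_\alpha,0]$, the graph of $\psi$ lies above its tangent at $a$. The defect is therefore at most the gap between the chord and this tangent at $b$. Using $(b-z)e^z\le e^b-e^z$, we obtain

$$d([a,b])\le\int_a^b(b-z)\psi''(z)\,dz\le24\delta(e^b-e^a)^2 .$$

These intervals thus satisfy $\sum_j\sqrt{d(I_j)}\le3\delta\sqrt{24\delta}\le15\delta^{3/2}$. Since $\ln s\le\sqrt s$, it follows that $\Gamma(\varepsilon)\le\varepsilon^{-2}e^{15\kappa}$. Apply this with $\varepsilon/16$ in Theorem 1.

For the lower bound, let $m=\lfloor\kappa/200\rfloor$, which may be assumed positive. Since $\Phi(-2\delta)\ge1/2-\delta$, the interval $[-2\delta,-\delta]$ lies in $[z_\alpha,0]\cap[-1,0]$. On it, $\psi''\ge\delta\phi(1)\ge0.24\,\delta$. Divide it into $m$ equal parts. Each part is a pocket of depth at least

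$$\frac{0.24\,\delta}{2}\cdot\frac29\Big(\frac\delta m\Big)^2\ge\frac{\delta^3}{40m^2}\ge960\,\varepsilon .$$

Each factor in Proposition 3 is then at least $2$. □

**Remark 1.** The noise in [2] is a truncated Gaussian. Conditioning $\xi$ on $[-b,b]^n$ changes every $u_t$ by at most $2ne^{-b^2/2}$. If $b^2\ge2\ln(8n\Lambda/\varepsilon)$, the risk changes by at most $\varepsilon/4$, and the bounds carry over with a constant-factor change in accuracy. Nothing is claimed for narrower truncations, for other noise laws, or for additional noise on parameters.

## 6 Concluding remarks

For bounded quasiconvex blackboxes with null level sets and Gaussian noise, a Lipschitz distortion risk measure is tractable exactly when $H\circ\Phi$ has finitely many concave pieces. For $\mathrm{CVaR}_\alpha$, a small $\alpha$ costs only a polynomial factor in $1/\alpha$. A fixed $\alpha>1/2$ costs a factor exponential in $1/\sqrt\varepsilon$ on large instances. In this sense the more conservative problem is the easier one, although it can still have nonglobal local minima.

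These are worst-case results. The polynomial factors have high degree, and Algorithm 1 is not proposed as a practical replacement for ROSA. For a general $H$, the arguments of $\Gamma$ in Theorems 1 and 2 differ by a logarithmic factor. This gap does not affect Theorems 3 and 4. Closing it, and finding the corresponding classification for skewed noise, remain open.
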